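\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Approximately Optimal Index Policies for Anomaly Localization in Markov Networks of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of $K$ components is probed in order to locate the abnormal ones, each of which accrues cost until its state is declared. Optimal index policies are known when the states are independent and when exactly one component is abnormal. We allow the states to form any Markov random field of treewidth $w$, with correlations of any sign and strength. When tests are exact, take unit time and are run one at a time, we give an index policy whose cost is at most $40(w+1)$ times that of the best adaptive policy. It is computed in $2^{O(w)}K^{O(1)}$ operations. Open-loop and myopic orders can lose a factor of order $K/\log K$ even on a Markov chain. We then treat noisy observations of comparable quality, with error probabilities at most $(4K)^{-3}$ under every configuration of the states. If each test must be completed before the next begins, the policy remains within a factor $O(w+1)$ of optimal. If switching is free and any number of components can be probed at once, a modification is within a factor $O(\log\log K)$ for fixed $w$. All bounds are non-asymptotic and uniform in the prior and the costs.
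\end{abstract}

\begin{IEEEkeywords}
Anomaly localization, Markov random field, index policy, sequential hypothesis testing, tree decomposition.
\end{IEEEkeywords}

\section{Introduction}

Suppose that some of the $K$ components of a network are abnormal, and that an abnormal component $k$ costs $c_k$ in every time slot until its state is declared. A monitor learns the states from noisy probes and must decide where to look next. Cohen, Zhao and Swami \cite{CZS} posed this problem. For independent states with prior probabilities $\pi_k$, their $\pi cN$-rule runs one sequential test per component in decreasing order of $\pi_kc_k/\E(N_k)$, where $N_k$ is the length of the test. They gave a similar rule for a single anomaly, and noted that other correlations may call for an order that reacts to the outcomes.

Such correlations are to be expected, because faults and intrusions travel along links. They also change the problem. A component may be worth testing only for what it reveals about others, and every outcome can alter every belief. We ask whether an index policy can still compete with the best fully adaptive strategy.

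\subsection{Main Results}

We show that it can when the prior is a Markov random field of small treewidth $w$. Markov chains and Markov fields on trees have $w=1$. The index is attached to \emph{regions} of the network. The \emph{separator index rule} (SI-rule) picks the region with the largest index and tests a few components that split it into conditionally independent subregions. For independent states it is the $\pi cN$-rule.

\begin{enumerate}
\item With exact unit-time tests run one at a time, the SI-rule costs at most $40(w+1)$ times the adaptive optimum (Theorem~\ref{th:order}).
\item With noisy observations, one probe and no switching during a test, the SI-rule combined with Wald's Sequential Probability Ratio Test (SPRT) is within a factor $O(w+1)$ of optimal (Theorem~\ref{th:sprt}).
\item With noisy observations, free switching and any number $M$ of probes, a strategy built on the SI-rule is within a factor $O(\log\log K)$ of optimal for fixed $w$ (Theorem~\ref{th:switch}).
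\end{enumerate}
The last two results assume that the components are comparably hard to test, and that the error probabilities must be at most $\epsilon\le(4K)^{-3}$ under every configuration. None of the results restricts the costs, the rarity of anomalies or the strength of the correlations.

The proof has two main ingredients. First, each region is split at a \emph{median}: a place where, with probability at least $1/2$, a given branch does not outweigh the rest of the region once the two are separated. This one choice is nearly right for every price of testing time at once (Lemma~\ref{lem:median}). Second, the delay that two conditionally independent regions cause each other is bounded below, for every adaptive strategy, by a bilinear form in their optimal stopping values (Lemma~\ref{lem:pair}). These bounds add up over the recursive splitting, so the loss does not grow with its depth.

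\subsection{Applications}

Access and distribution networks are often trees or have few cycles. If the chance that a device is compromised depends on the state of its parent, the prior has $w=1$, and $c_k$ may be taken to be the traffic through device $k$. A second example is testing for an infection on a contact network, where Markov field models on graphs of small treewidth are in use \cite{Choo}. With $c_k=1$, the cost is the total time that infected people remain undiagnosed.

\subsection{Related Work}

The $\pi cN$-rule is a relative of Smith's rule \cite{Smith}. Cohen and Zhao \cite{CZ} allowed switching and showed that a closed-loop version is asymptotically optimal as the error probabilities vanish. Their states are independent, and for $M>1$ their costs are equal. Dependent processes were treated by learning-based methods in \cite{Joseph}, and sequential detection of Markov networks was studied in \cite{Heydari}. Both works aim at detection delay rather than accumulated cost.

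The closest work on correlated states is by Choo \emph{et al.} \cite{Choo}. For a Markov field on a forest and a discounted reward, they show that a Gittins index rule is optimal among policies that start from a given root in each tree and test only neighbors of tested nodes. We compete with unrestricted policies. For our objective, the restriction to neighbors can cost a factor of order $K/\log K$ (Section~\ref{sec:examples}). Krause and Guestrin \cite{KG} select observations in chains by dynamic programming, for sums of local rewards under penalties or a budget. Their objective has no cost of waiting, which is what couples our regions. Guarantees for greedy policies based on adaptive submodularity \cite{GK} do not apply here, since an outcome can increase the value of another test. For budgeted active search with oracle access to a general prior, no efficient policy has a constant ratio \cite{Jiang}. The guarantees of \cite{LPS} for auctions and stopping problems on Markov fields depend on the strength of the interactions. We know of no earlier constant-factor guarantee for the present problem, even for a Markov chain with exact tests.

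Several of our tools are borrowed. Once the splits are fixed, the regions form a branching bandit \cite{Weiss88}, and our index is its Gittins index. Expressions for the cost of an index rule in terms of pairwise delays are familiar in stochastic scheduling \cite{Weiss95,MV}. The stopping problem that we use is a form of the Gittins game \cite{SH}. Bounding a system with internal decisions through the stopping values of its parts goes back to Whittle \cite{Whittle}; see also \cite{Chawla}. The entropy analysis of weighted bisection is classical \cite{Mehlhorn}, and closing a set of tree nodes under branch points is used in \cite{BK}. Rechecking earlier answers is a standard device in noisy computation \cite{FRPU}.

\subsection{Organization}

Section~\ref{sec:model} states the problem, and Section~\ref{sec:decouple} relates it to a pure ordering problem. Section~\ref{sec:index} presents the SI-rule and treats uninterrupted tests. Section~\ref{sec:switch} treats switching and multiple probes. Section~\ref{sec:examples} gives examples. The main proofs are in the Appendix.

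\section{System Model and Problem Formulation}
\label{sec:model}

Let $K\ge2$, and let $\theta\in\{0,1\}^K$ be the vector of states, with $\theta_k=1$ if component $k$ is abnormal. Write $\pi_k=\P(\theta_k=1)$. We are given a forest $F$ whose \emph{nodes} $x$ carry \emph{bags} $B_x$ of at most $w+1$ components. For each $k$, the nodes whose bags contain $k$ form a nonempty connected set. The prior is
\begin{equation}\label{eq:prior}
\P(\theta)\ \propto\ \prod_{x\in F}\Phi_x(\theta_{B_x}),
\end{equation}
where the $\Phi_x$ are arbitrary nonnegative functions. This is what we mean by a Markov random field of treewidth at most $w$. After merging adjacent nested bags and dropping empty ones, $F$ has at most $K$ nodes. Independent states correspond to $K$ isolated nodes with singleton bags.

A probe of component $k$ takes one slot and returns a sample with known density $f_k^{(\theta_k)}$. Given $\theta$, all samples are independent. The two densities are mutually absolutely continuous, and there are constants $a,b>0$ such that
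\begin{equation}\label{eq:ab}
\int\sqrt{f_k^{(0)}f_k^{(1)}}\le e^{-a},\qquad
\int\frac{(f_k^{(i)})^2}{f_k^{(1-i)}}\le e^{b}\qquad\text{for all $k$ and $i=0,1$.}
\end{equation}
This is the sense in which the components are comparably hard to test.

A strategy, possibly randomized, chooses the probes from the past observations. After $\tau_k<\infty$ slots, having taken $N_k$ samples from component $k$, it declares $\delta_k\in\{0,1\}$ and probes $k$ no more. Given costs $c_k\ge0$, the problem is
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\text{minimize}& \E\sum_{k}c_k\theta_k\tau_k\\[1mm]
\text{subject to}& \P_\theta(\delta_k\ne\theta_k)\le\epsilon\quad\text{for all $k$ and all $\theta\in\{0,1\}^K$.}
\end{array}
\end{equation}
We assume throughout that
\begin{equation}\label{eq:eps}
0<\epsilon\le(4K)^{-3},\qquad\text{and we put } L=\log(1/\epsilon).
\end{equation}
Test lengths scale with $L$, so the level $(4K)^{-3}$ lengthens them by only a constant factor over a Bonferroni level of order $1/K$.

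Let $J^*$ be the infimum in (\ref{eq:problem}) over strategies that, as in \cite{CZS}, perform $K$ tests one after another. Each test samples one component and ends with its declaration. Let $J_M^*$ be the infimum when any set of at most $M$ distinct components may be probed in each slot.

The constraint in (\ref{eq:problem}) holds for every $\theta$. Thus the prior guides the search, but the declarations stay reliable even if it is wrong. One may instead average the error probabilities over the states of the other components. If $p=\min_\theta\P(\theta)>0$, the averaged constraint at level $\epsilon$ implies ours at level $\epsilon/p$. Hence Theorems~\ref{th:sprt} and~\ref{th:switch} also hold under the averaged constraint, with doubled constants, when $\epsilon\le\min\{p^2,(4K)^{-6}\}$.

\section{Reduction to an Ordering Problem}
\label{sec:decouple}

Suppose that a test reveals the state of a component exactly and takes one unit of time. An \emph{adaptive order} tests all components, choosing each from the earlier outcomes. Let $T_k$ be the position of $k$, and let
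\begin{equation}
J^\circ=\min_{\text{adaptive orders}}\E\sum_kc_k\theta_kT_k .
\end{equation}
A deterministic order attains the minimum. Note that $J^\circ\ge W:=\sum_k\pi_kc_k$.

Next, rank the components by decreasing $c_k$, breaking ties by label. Let $\rho_k$ be the number of abnormal components ranked before $k$, and put
\begin{equation}
\Gamma=\E\sum_kc_k\theta_k\Big(1+\frac{\rho_k}{M}\Big),\qquad n_0=\frac{L}{3b}.
\end{equation}
Here $J^\circ$ measures the cost of finding the anomalies, and $L\Gamma$ that of confirming them.

\begin{lemma}\label{lem:lower}
Under (\ref{eq:ab}) and (\ref{eq:eps}),
\[
J^*\ge\frac{n_0J^\circ}{2},\qquad J_M^*\ge\max\Big\{\frac{J^\circ}{2M},\ \frac{n_0\Gamma}{4}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For upper bounds we use the SPRT \cite{Wald} with log-likelihood boundaries $-L_0<0<L_1$. Its false-alarm and miss probabilities are at most $e^{-L_1}$ and $e^{-L_0}$. By Markov's inequality and (\ref{eq:ab}), $\P(N_k>n\mid\theta_k=i)\le e^{L_i/2-an}$. Summing over $n$ gives
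\begin{equation}\label{eq:length}
\E(N_k\mid\theta_k=i)\le1+\frac{L_i+2}{2a}.
\end{equation}

\section{The Case of Uninterrupted Tests}
\label{sec:index}

\subsection{Regions and Their Cuts}
\label{ssec:cuts}

For a set $P$ of nodes, let $V(P)$ be the set of components that occur only in bags of $P$. Let $\partial P$ be the set of components that occur in bags both inside and outside $P$. A \emph{piece} is a connected set of nodes with at most two neighbors outside it. The bags of those neighbors contain $\partial P$, so $|\partial P|\le2(w+1)$.

A \emph{region} is a pair $s=(P,z)$, where $P$ is a piece and $z$ is a value of $\theta_{\partial P}$ of positive probability. Write $V(s)=V(P)$, and let $\mu_s$ be the law of $\theta_{V(s)}$ given $\theta_{\partial P}=z$. By (\ref{eq:prior}), conditioning on further states outside $V(s)$ does not change this law. In particular, regions with disjoint pieces are conditionally independent. The \emph{weight} of a law $\mu$ on a set of components is $W(\mu)=\sum_kc_k\,\mu(\theta_k=1)$, and $W(s)=W(\mu_s)$.

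Fix a region $s$ and an edge $\{x,y\}$ of its piece. Deleting the edge leaves parts $P_x\ni x$ and $P_y\ni y$. This partitions $V(s)$ into $V(P_x)$, $V(P_y)$ and the separator $S=V(s)\cap B_x\cap B_y$. Under $\mu_s$, the first two sets are independent given $\theta_S$. Define the random variable
\begin{equation}
Y_{xy}=\sum_{k\in V(P_y)}c_k\,\mu_s(\theta_k=1\mid\theta_S),
\end{equation}
which is the weight on the side of $y$ after the separator is revealed. A node $x\in P$ is
\begin{itemize}
\item a \emph{median} if $\mu_s(Y_{xy}>Y_{yx})\le1/2$ for each neighbor $y\in P$;
\item a \emph{centroid} if $\E Y_{xy}\le\E Y_{yx}$ for each neighbor $y\in P$.
\end{itemize}
Both exist. On each edge, at least one endpoint satisfies the required inequality. Orient the edge toward such an endpoint, and take a node with no outgoing edge.

Fix one median and one centroid for each region. Consider the smallest subtree that contains these two nodes and the outside neighbors of $P$. Let $Z(s)$ consist of the two nodes and the branch points (nodes of degree at least three) of this subtree. A tree with at most four leaves has at most two branch points, so $|Z(s)|\le4$. Each connected part of $P\setminus Z(s)$ is again a piece, since three outside neighbors would meet at a branch point within it. The \emph{cut} of $s$ is
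\begin{equation}
X(s)=V(s)\cap\bigcup_{x\in Z(s)}B_x,\qquad |X(s)|\le4(w+1).
\end{equation}

To \emph{open} $s$ is to test all components of $X(s)$. The outcome gives the boundary values of the connected parts of $P\setminus Z(s)$. The resulting regions, listed in a fixed order, are the \emph{children} of $s$. Their component sets partition $V(s)\setminus X(s)$. The trees of $F$ are the \emph{root} regions, which we regard as siblings.

\subsection{The Separator Index Rule}

Suppose that the duration of an opening is a function of the region and of the states in its cut, and is positive if the cut is nonempty. Let $t(s)$ be its mean under $\mu_s$. For $\lambda\ge0$, define recursively
\begin{equation}\label{eq:A}
G_s(\lambda)=\lambda t(s)+\E\sum_{s'\text{ child of }s}A_{s'}(\lambda),\qquad
A_s(\lambda)=\min\{W(s),G_s(\lambda)\}.
\end{equation}
Thus $A_s(\lambda)$ is the least expected loss when time costs $\lambda$ per unit and a region may be abandoned at a penalty equal to its weight. The \emph{index} of $s$ is
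\begin{equation}
\gamma(s)=\min\{\lambda\ge0:\ G_s(\lambda)\ge W(s)\}.
\end{equation}
By induction, $G_s$ is continuous and nondecreasing, $G_s(0)=0$, and $\gamma(s)$ is finite. (If the cut is empty, the weights of the children sum to $W(s)$.)

\emph{The SI-rule} keeps a list of available regions, initially the roots. It opens the leftmost region of largest index, replaces it in the list by its children, and repeats. For an isolated component, $\gamma=\pi_kc_k/\E(N_k)$, the index of \cite{CZS}.

\begin{theorem}\label{th:order}
Let the prior have the form (\ref{eq:prior}). If tests are exact and every opening lasts at most $D$, then the expected cost of the SI-rule is at most $10DJ^\circ$, even when each component is charged until the end of the opening in which it is tested. In particular, with exact unit-time tests the cost is at most $40(w+1)J^\circ$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:order}.
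\end{IEEEproof}

The proof uses only that $Z(s)$ contains a median and a centroid, so it also covers larger cuts.

For noisy observations, the \emph{SI-SPRT} strategy tests each component by the SPRT with boundaries $\pm L$. It computes the indices with durations $\sum_{k\in X(s)}\E(N_k\mid\theta_k)$, and follows the SI-rule as if the declarations were correct. If an opening returns an outcome of probability zero, it tests the remaining components in the order of their labels.

\begin{theorem}\label{th:sprt}
Under (\ref{eq:prior}), (\ref{eq:ab}) and (\ref{eq:eps}), SI-SPRT satisfies the constraints of (\ref{eq:problem}), and its expected cost is at most
\[
41\,b\,(1+4/a)\,(w+1)\,J^*.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sprt}.
\end{IEEEproof}

\subsection{Computing the Indices}

A piece is a whole tree or is determined by at most two directed edges. Hence there are $O(4^wK^2)$ regions. For each region, the sum-product algorithm on its piece gives the laws of the $Y_{xy}$ and the probabilities of the at most $2^{4(w+1)}$ outcomes of its cut. By (\ref{eq:A}), $A_s$ is piecewise linear, and each breakpoint is the index of some region. Processing pieces in increasing size therefore yields all cuts and indices in $2^{O(w)}K^{O(1)}$ arithmetic operations, given $F$, the functions $\Phi_x$ and the mean test lengths. This can be done before probing starts.

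\section{The Case of Switching and Multiple Probes}
\label{sec:switch}

When switching is allowed, a full test of each separator may be wasteful, since a few samples can suffice to steer the search. We therefore run the SI-rule on short, unreliable readings and confirm suspects separately. A wrong reading can send the search into a large worthless area. We limit the damage by repeating a reading whenever the work that rests on it has doubled.

\subsection{Readings}

By duplicating bags, assume that $F$ has degree at most three and at most $3K$ nodes. In the construction of $Z(s)$, use a third node along with the median and the centroid: one whose removal leaves parts of at most $|P|/2$ nodes. Then $|Z(s)|\le6$, a cut has at most $\kappa=6(w+1)$ components, and a region has at most $13$ children. A chain of descendants has at most
\[
d=\lceil\log_2(3K)\rceil+2
\]
regions. Compute the indices with every opening lasting one unit.

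A \emph{reading} of a region takes $r$ fresh samples from each component of its cut and estimates the state from the sign of the log-likelihood ratio. A component already declared abnormal is read as abnormal without sampling. Let $r$ be the least integer with
\[
\kappa e^{-ar}\le\zeta:=\zeta_0/d^2,
\]
where $\zeta_0\le1/56$ is a positive constant depending only on $a$, fixed in Appendix~\ref{app:switch}. By (\ref{eq:ab}), each estimate made from samples is wrong with probability at most $e^{-ar}$. A reading occupies one probe for at most $q=\kappa r$ slots, and $q=O(\log\log K)$ for fixed $a$ and $w$.

\subsection{The Strategy}

There are rounds $i=0,\dots,I$, with $I=\lceil\log_2K\rceil$. Round $i$ has two phases, each cut off after $h_i=2^i\lceil L\rceil$ slots.

\emph{Search.} Start afresh from the roots, and repeat the following stage.
\begin{enumerate}
\item Order all regions created in this phase as the SI-rule would open them, given their indices and parent relations. Open the first $M$ available ones in parallel (all of them if there are fewer), using readings in place of tests. Flag the components read as abnormal. A reading of probability zero under $\mu_s$ creates no children.
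\item The \emph{size} of an opened region is the number of opened regions in its subtree, itself included. \emph{Audit}, that is, read again, each region whose size is at least $d$ and at least twice its size at its previous audit, if there was one. Audits are done $M$ at a time. If an audit differs from the opening reading, discard all unopened descendants of the region.
\end{enumerate}
The regions of a phase have disjoint cuts, so parallel readings probe distinct components.

\emph{Confirmation.} List the flagged undeclared components in the cost ranking of Section~\ref{sec:decouple}. Whenever a probe is free, it takes the next one and runs a fresh SPRT with boundaries $-3$ and $2L$. The component is declared abnormal if the upper boundary is reached, and otherwise stays undeclared.

After round $I$, each undeclared component is decided by a fresh SPRT with boundaries $\pm2L$.

\begin{theorem}\label{th:switch}
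Assume (\ref{eq:prior}), (\ref{eq:ab}), (\ref{eq:eps}) and $K\ge16$. For every $M\ge1$, this strategy satisfies the constraints of (\ref{eq:problem}), and its expected cost is at most $C\,(\log\log K)\,J_M^*$, where $C$ depends only on $a$, $b$ and $w$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Both examples are Markov chains with exact unit-time tests. Any order costs at most $KW\le KJ^\circ$. The first example shows that three natural approaches come close to this worst possible ratio.

\subsection{An Anomaly That Spreads Downstream}

Let $\theta_k=1$ exactly when $k\ge k^*$, where $\P(k^*\le k)=2^{k-K}$ for $1\le k\le K$. Let $c_k=(1+k/K)2^{K-k}$, so that $\pi_kc_k=1+k/K$. One can find $k^*$ by bisection and then test $k^*,k^*+1,\dots$ in turn. Since $\E(k-k^*\mid k^*\le k)\le1$, this gives $J^\circ\le2K(\log_2K+3)$. In comparison:
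\begin{itemize}
\item Every open-loop order costs at least $K(K+1)/2$.
\item The myopic rule, which tests the component with the largest posterior value of $\pi_kc_k$, also costs at least $K(K+1)/2$. After $K,\dots,k+1$ are found abnormal, the posterior probabilities of $1,\dots,k$ are proportional to their priors, so $k$ is tested next. Hence $T_k=K-k+1$ whenever $\theta_k=1$.
\item A rule that starts at some $k_0$ and tests only neighbors of tested components has $T_k\ge|k-k_0|+1$, and costs at least $K^2/4$.
\end{itemize}
Each loses a factor of at least $K/(8\log_2K+24)$. The SI-rule loses a factor of at most $80$.

\subsection{Equal Costs}

Adaptation matters with equal costs too. Let $c_k=1$ and $K=n^2$. Divide the chain into $n$ blocks of length $n$. Independently, each block is wholly abnormal with probability $1/n$ and wholly normal otherwise. Every open-loop order costs $n(K+1)/2$. Now test one component per block, and finish a block as soon as it is found abnormal. Then $\E(T_k\mid\theta_k=1)\le3n$, so $J^\circ\le3n^2$. Open-loop orders thus lose a factor of at least $\sqrt K/6$.

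\section{Conclusion}

For Markov priors of bounded treewidth, an index on regions comes within a constant factor of the best adaptive order, however strong the correlations are. Under (\ref{eq:ab}) and (\ref{eq:eps}), this remains true for uninterrupted sequential tests, and holds up to a factor $O(\log\log K)$ with switching and multiple probes.

We have not optimized the constants, and we do not know whether the factor $\log\log K$ or the linear dependence on $w$ is needed. Test lengths of very different orders also remain open, since a good separator may then be too slow to test.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:order}}
\label{app:order}

Let $\mu$ be a law on the states of a set of components. A \emph{plan} tests some of these components adaptively and then stops. For $\eta\ge0$, define
\begin{equation}
U_\mu(\eta)=\min_{\text{plans}}\ \E\Big[\eta\cdot(\text{number of tests})+\sum_{k\text{ untested}}c_k\theta_k\Big],
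\end{equation}
and write $U_s=U_{\mu_s}$. Unlike the recursion for $A_s$, a plan may test any component at any time.

\medskip
\noindent\emph{\textbf{Step 1:} Splitting at medians is nearly optimal at every price.}

\begin{lemma}\label{lem:median}
For every region $s$ and every $\lambda\ge0$, $A_s(\lambda)\le2U_s(2D\lambda)$.
\end{lemma}

\begin{IEEEproof}
Fix $\eta=2D\lambda$ and put
\[
m(\mu)=\min\{W(\mu),\eta\},\qquad \psi(\mu)=U_\mu(\eta)-\tfrac12m(\mu).
\]
Call $\mu$ \emph{active} if $U_\mu(\eta)<W(\mu)$. If $\mu$ is not active, then
\begin{equation}\label{eq:inactive}
W(\mu)\le2\psi(\mu).
\end{equation}
If $\mu$ is active, an optimal deterministic plan makes a first test, say of component $j$. Then $W(\mu)>\eta$, and so $m(\mu)=\eta$.

We begin with two inequalities for an active $\mu$. Partition its components into $S,V_1,\dots,V_n$, where the $V_i$ are independent given $\theta_S$, with conditional laws $\mu_i$. Split the loss of the optimal plan among these sets. Once all states outside $V_i$ are fixed, the plan induces a plan on $V_i$. Hence, given $\theta_S$, the expected loss in $V_i$ is at least $U_{\mu_i}(\eta)$. If $j\in S$, the loss in $S$ is at least $\eta$, and therefore
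\begin{equation}\label{eq:splitS}
\psi(\mu)\ge\E\sum_i\psi(\mu_i)+\frac\eta2 .
\end{equation}
If $j\in V_1$, the expected loss in $V_1$ given $\theta_S$ is at least
\[
\max\{U_{\mu_1}(\eta),\eta\}\ge U_{\mu_1}(\eta)+\eta-m(\mu_1).
\]
The inequality holds because either $m(\mu_1)=\eta$ or $m(\mu_1)=W(\mu_1)\ge U_{\mu_1}(\eta)$. In this case
\begin{equation}\label{eq:splitV}
\psi(\mu)\ge\E\sum_i\psi(\mu_i)+\frac12\,\E\Big[\eta-m(\mu_1)+\sum_{i\ge2}m(\mu_i)\Big].
\end{equation}
The bracket is nonnegative. So wherever $j$ lies,
\begin{equation}\label{eq:super}
\psi(\mu)\ge\E\sum_i\psi(\mu_i).
\end{equation}

We now prove the stronger bound $A_s(\lambda)\le2\psi(\mu_s)$ by induction on the number of nodes in the piece of $s$. If $\mu_s$ is not active, it follows from (\ref{eq:inactive}). Let $\mu_s$ be active, with first test $j$. Since $\lambda t(s)\le\eta/2$, it suffices to show that
\begin{equation}\label{eq:goal}
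\E\sum_{s'\text{ child of }s}A_{s'}(\lambda)\le2\psi(\mu_s)-\frac\eta2 .
\end{equation}
If $j\in X(s)$, this follows from the induction hypothesis and (\ref{eq:splitS}) with $S=X(s)$.

Otherwise $j$ is not in the bag of the median $x$, so $j\in V(P_y)$ for some edge $\{x,y\}$ of the piece. Let $S$ be the separator of this edge, $V_1=V(P_y)$ and $V_2=V(P_x)$. Then $S\subseteq X(s)$. Because $x\in Z(s)$, the piece of each child lies on one side of the edge. We claim that for $i=1,2$,
\begin{equation}\label{eq:side}
\E\Big[\sum_{s'\text{ on side }i}A_{s'}(\lambda)\ \Big|\ \theta_S\Big]\le2\psi(\mu_i).
\end{equation}
If $\mu_i$ is not active, the left side is at most $W(\mu_i)$, since $A_{s'}\le W(s')$, and (\ref{eq:inactive}) applies. If $\mu_i$ is active, use the induction hypothesis, and then apply (\ref{eq:super}) to $\mu_i$ with separating set $X(s)\cap V_i$. The conditional laws that arise are the laws $\mu_{s'}$ of the children on side $i$. This proves (\ref{eq:side}).

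Adding the two sides and using (\ref{eq:splitV}) gives
\[
\E\sum_{s'}A_{s'}(\lambda)\le2\psi(\mu_s)-\E\big[\eta-m(\mu_1)+m(\mu_2)\big].
\]
Here $W(\mu_1)=Y_{xy}$ and $W(\mu_2)=Y_{yx}$. Since $x$ is a median, $m(\mu_1)\le m(\mu_2)$ with probability at least $1/2$. The bracket is at least $\eta$ on that event and is always nonnegative. This gives (\ref{eq:goal}).
\end{IEEEproof}

\medskip
\noindent\emph{\textbf{Step 2:} A lower bound on mutual delay.}

Let $\mathcal C$ be the class of functions $\varphi(\lambda)=\int\min\{\lambda,\ell\}\,\nu_\varphi(d\ell)$, where $\nu_\varphi$ is a finitely supported nonnegative measure on $[0,\infty)$. These are the concave functions with finitely many linear segments that vanish at $0$ and are eventually constant. There are finitely many deterministic plans, so $U_\mu\in\mathcal C$, and its final value is $W(\mu)$. For $\varphi,\chi\in\mathcal C$, define
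\begin{equation}
Q(\varphi,\chi)=\iint\min\{\ell,\ell'\}\,\nu_\varphi(d\ell)\,\nu_\chi(d\ell')=\int\varphi\,d\nu_\chi=\int\chi\,d\nu_\varphi .
\end{equation}
Atoms at $0$ play no role. The form $Q$ is symmetric and bilinear, and it is monotone in each argument for the pointwise order. Replacing $\varphi(\lambda),\chi(\lambda)$ by $\varphi(\alpha\lambda),\chi(\alpha\lambda)$ multiplies it by $\alpha$.

Given an order and disjoint sets $V,V'$, define their \emph{mutual delay} as
\[
\sum_{k\in V}\sum_{k'\in V'}\big(c_k\theta_k\mathbf 1\{T_{k'}<T_k\}+c_{k'}\theta_{k'}\mathbf 1\{T_k<T_{k'}\}\big).
\]

\begin{lemma}\label{lem:pair}
If $\theta_V$ and $\theta_{V'}$ are independent with laws $\mu$ and $\mu'$, then every adaptive order of $V\cup V'$ has expected mutual delay at least $Q(U_\mu,U_{\mu'})$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|V|+|V'|$. If either set is empty, both quantities are zero. Otherwise we may assume that the order is deterministic and first tests $k\in V$. This contributes $W(\mu')$ to the expected mutual delay. Let $\tilde\mu$ be the law on $V\setminus\{k\}$ given $\theta_k$. Testing $k$ is one way to begin a plan, so $U_\mu(\eta)\le\eta+\E U_{\tilde\mu}(\eta)$ for all $\eta$. The measure of $U_{\mu'}$ has first moment $W(\mu')$, and integrating against it gives
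\[
Q(U_\mu,U_{\mu'})\le W(\mu')+\E\,Q(U_{\tilde\mu},U_{\mu'}).
\]
By induction, the last term is at most the expected mutual delay of the remaining tests.
\end{IEEEproof}

Each $\theta$ determines a forest of regions, obtained by opening all of them. We call it the \emph{true forest}. Consider a possible pair of siblings $s,s'$, together with their ancestors. Whether it occurs depends only on the states in the cuts of the ancestors, which lie outside $V(s)\cup V(s')$. Condition on all states outside this union, with values for which the pair occurs. The two sets are then independent with laws $\mu_s$ and $\mu_{s'}$, and an optimal order induces an adaptive order on them. So Lemma~\ref{lem:pair} applies.

For each $\theta$, two given components are separated by at most one pair of siblings. The mutual delays of all sibling pairs therefore sum to at most $\sum_kc_k\theta_kT_k$. Hence
\begin{equation}\label{eq:lowerpairs}
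\E\sum_{\text{siblings }\{s,s'\}}Q(U_s,U_{s'})\le J^\circ .
\end{equation}

\medskip
\noindent\emph{\textbf{Step 3:} The cost of the SI-rule.}

For a region $u$ in the subtree of $s$, let its \emph{level} $\ell_s(u)$ be the smallest index on the path from $s$ to $u$, endpoints included. Let $s,s'$ be siblings with $s$ on the left, and let $u,u'$ lie in their respective subtrees. Then
\begin{equation}\label{eq:priority}
u\text{ is opened before }u'\iff\ell_s(u)\ge\ell_{s'}(u').
\end{equation}
To see this, suppose that $u$ is opened first, and let $v$ attain the minimum that defines $\ell_s(u)$. When $v$ is opened, some $v'$ on the path from $s'$ to $u'$ is available. Thus $\ell_s(u)=\gamma(v)\ge\gamma(v')\ge\ell_{s'}(u')$. If $u'$ is opened first, the same argument gives $\ell_{s'}(u')>\ell_s(u)$, strictly because ties go to the left.

Let $\nu_s(\{\ell\})$ be the expected total duration of the regions of level $\ell$ in the subtree of $s$. Let $\omega_s(\{\ell\})$ be the expected sum of $c_k\theta_k$ over their cuts. Induction in (\ref{eq:A}), separating the cases $\gamma(s)\le\lambda$ and $\gamma(s)>\lambda$, gives
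\[
A_s(\lambda)=\lambda\,\nu_s\big((\lambda,\infty)\big)+\omega_s\big([0,\lambda]\big).
\]
Since $A_s$ is continuous and $A_s(0)=0$, it follows that $\omega_s(\{\ell\})=\ell\,\nu_s(\{\ell\})$ for all $\ell$. Consequently $A_s\in\mathcal C$, with measure $\nu_s$.

Given the outcomes of their ancestors, the subtrees of $s$ and $s'$ are independent. By (\ref{eq:priority}), the expected cost that openings in each subtree impose on components of the other is
\[
\iint\big(\ell'\mathbf 1\{\ell\ge\ell'\}+\ell\,\mathbf 1\{\ell'>\ell\}\big)\,\nu_s(d\ell)\,\nu_{s'}(d\ell')=Q(A_s,A_{s'}).
\]
Apart from these delays, a component waits only for the openings of the regions that contain it, each lasting at most $D$. The expected cost of the SI-rule is thus at most
\begin{equation}\label{eq:cost}
\E\sum_{\text{siblings }\{s,s'\}}Q(A_s,A_{s'})+D\,\E\sum_sW(s),
\end{equation}
where both sums run over the true forest. By Lemma~\ref{lem:median} and the properties of $Q$, we have $Q(A_s,A_{s'})\le8D\,Q(U_s,U_{s'})$. By (\ref{eq:lowerpairs}), the first term of (\ref{eq:cost}) is at most $8DJ^\circ$.

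\medskip
\noindent\emph{\textbf{Step 4:} Bounding the second term by entropy.}

For a nonnegative vector $v$ with sum $|v|$, let $H(v)=\sum_kv_k\log_2(|v|/v_k)$. This function is concave. Let $v_s$ have entries $c_k\mu_s(\theta_k=1)$ for $k\in V(s)$, and let $v^{(i)}$ be its restriction to the components of the $i$th child $s_i$. Then $v^{(i)}=\E v_{s_i}$. Since $Z(s)$ contains a centroid, $|v^{(i)}|\le|v_s|/2$. Therefore
\[
H(v_s)\ge\sum_i\big(H(v^{(i)})+|v^{(i)}|\big)\ge\E\sum_i\big(H(v_{s_i})+W(s_i)\big).
\]
By induction, the expected sum of weights over the subtree of $s$ is at most $W(s)+H(v_s)$. Summing over the roots gives
\[
\E\sum_sW(s)\le W+H(v),\qquad\text{where } v_k=\pi_kc_k .
\]

Let $e_k$ be the earliest position that $k$ can take under an optimal deterministic order. Outcomes are binary, so at most $2^{i-1}$ components have $e_k=i$. Hence $\sum_k2^{1-2e_k}\le1$, and Gibbs' inequality yields $H(v)\le\sum_kv_k(2e_k-1)$. It follows that $W+H(v)\le2\sum_kv_ke_k\le2J^\circ$. The second term of (\ref{eq:cost}) is thus at most $2DJ^\circ$, which completes the proof.\hfill$\blacksquare$

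\subsection{Proof of Lemma \ref{lem:lower}}
\label{app:lower}

Fix a strategy that satisfies the constraints, and fix $\theta$. Call $k$ \emph{short} if $N_k\le n_0$. Let $\theta'$ be $\theta$ with coordinate $k$ flipped. Draw all sample sequences in advance. The event $\{N_k\le n_0,\ \delta_k=\theta_k\}$ involves at most $n_0$ samples of $k$, and has probability at most $\epsilon$ under $\theta'$. By the Cauchy--Schwarz inequality and (\ref{eq:ab}), its probability under $\theta$ is at most $(e^{bn_0}\epsilon)^{1/2}=\epsilon^{1/3}$. So $k$ is short with probability at most $\epsilon+\epsilon^{1/3}\le1/(2K)$. The number $\xi$ of short components thus satisfies $\E_\theta\xi\le1/2$.

List the components in the order in which they are first sampled or declared, and let $T_k$ be the position of $k$. This is a randomized adaptive order: with exact tests, one can test each component when it joins the list and simulate its samples from then on. Hence $\E\sum_kc_k\theta_kT_k\ge J^\circ$.

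With uninterrupted tests, $\tau_k\ge n_0(T_k-\xi)$. With switching, $M\tau_k\ge T_k-\xi$, since a component declared without a sample is short. As $T_k\ge1$, we have $\E_\theta(T_k-\xi)\ge\frac12\E_\theta T_k$. This proves the two bounds that involve $J^\circ$.

Finally, $\xi=0$ with probability at least $1/2$. On this event, the $i$th abnormal component to be declared has $\tau_k\ge n_0\max\{1,i/M\}\ge\frac{n_0}2(1+\frac{i-1}M)$. The sum of these bounds, weighted by the costs, is smallest when costs are taken in decreasing order. This gives $J_M^*\ge n_0\Gamma/4$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:sprt}}
\label{app:sprt}

Each component is decided by its own SPRT, so the constraints hold. By (\ref{eq:length}), all mean test lengths are at most $\bar t=1+(L+2)/(2a)$.

Fix $\theta$ in the support of the prior, and draw the independent pairs $(N_k,\delta_k)$ in advance. Let $k_1,\dots,k_K$ be the order that the SI-rule follows under exact tests. If the decisions on $k_1,\dots,k_{i-1}$ are correct, SI-SPRT follows this order up to $k_i$. In all cases,
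\[
\tau_{k_i}\le\sum_{j\le i}N_{k_j}+\mathbf 1\{\delta_{k_j}\ne\theta_{k_j}\text{ for some }j<i\}\sum_{j>i}N_{k_j}.
\]
By independence, the second term has mean at most $\epsilon K^2\bar t\le\bar t$. Theorem~\ref{th:order}, with $D=4(w+1)\bar t$, bounds the contribution of the first term. The expected cost is therefore at most
\[
40(w+1)\bar tJ^\circ+\bar tW\le41(w+1)\bar tJ^\circ .
\]
Lemma~\ref{lem:lower} gives $J^\circ\le6bJ^*/L$. Since $L\ge6$, we have $6\bar t/L\le1+4/a$, and the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:switch}}
\label{app:switch}

A component undergoes at most $I+2\le K$ SPRTs, each with false-alarm probability at most $\epsilon^2$. Only the last can declare it normal, with miss probability at most $\epsilon^2$. So the constraints hold. Implied constants below depend only on $a$, $b$ and $w$.

Let $n_k$ be the number of openings made by the SI-rule under exact tests, up to and including the one that tests $k$. Theorem~\ref{th:order} with $D=1$ gives
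\begin{equation}\label{eq:nk}
\E\sum_kc_k\theta_kn_k\le10J^\circ .
\end{equation}
Fix $\theta$ in the support of the prior and an abnormal component $k$. In Steps 1--3 we condition on the history before a round with phase length $h$. We assume that $k$ is undeclared and that there has been no false alarm. Each reading then has expected number of wrong estimates at most $\zeta$.

\medskip
\noindent\emph{\textbf{Step 1:} The time spent on audits.}

A region audited $j\ge1$ times has size at least $2^{j-1}d\ge jd$. Each opening counts toward the sizes of at most $d$ regions. So the number of audits never exceeds the number of openings. The first $n$ stages thus contain at most $Mn$ audits. They are run in at most $2n$ batches, since each stage has at most one incomplete batch. These stages take at most $3qn$ slots in total.

\medskip
\noindent\emph{\textbf{Step 2:} The search flags $k$.}

For each region of the true forest, draw in advance an independent sequence of readings. Call a region created by the search \emph{genuine} if the opening readings of all its proper ancestors were correct. Genuine regions belong to the true forest and use these sequences. Every other region descends from a genuine region whose opening reading was wrong.

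In one stage, the size of an opened region grows by a factor of at most $14$. Its size is therefore at most $28^jd$ up to and including its $j$th audit. Suppose that the first $j\ge1$ readings in the sequence of a genuine region $u$ are wrong and the next is correct. Then the $j$th audit, if it occurs, stops all growth below $u$. Put $g_u=28^jd$ in this case, and $g_u=0$ if the first reading is correct. Then $g_u$ bounds the number of openings below $u$ when its opening reading is wrong, and
\[
\E g_u\le d\sum_{j\ge1}(28\zeta)^j\le56\zeta d\le1 .
\]

Consider the path in the true forest from a root to the region whose cut contains $k$. It has at most $d$ regions. Sizes never exceed $3K$, so each of these regions is read at most $d$ times. All these readings are correct except with probability $d^2\zeta\le1/16$. Suppose that they are correct. Then no region of the path is discarded, and until $k$ is flagged, the next region of the path is always available.

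Each stage either opens that region or opens $M$ regions that precede it. By (\ref{eq:priority}), the relative order of two regions depends only on their paths from the roots. So a genuine region that precedes a region of the path is among the first $n_k$ regions opened under exact tests. Any other region that precedes it descends from one of these $n_k$ regions whose opening reading was wrong. The number of stages needed to flag $k$ is therefore at most
\[
d+\frac1M\Big(n_k+\sum_ug_u\Big),
\]
where the sum runs over those $n_k$ regions. This quantity has mean at most $d+2n_k/M$. By Step 1 and Markov's inequality, if $h\ge48q(d+2n_k/M)$, then $k$ is flagged with probability at least $7/8$.

\medskip
\noindent\emph{\textbf{Step 3:} The confirmation declares $k$.}

Draw the confirmation tests of all components in advance, independently of the search. By (\ref{eq:length}), there is $C_1$, depending only on $a$, such that their mean lengths are at most $C_1L$ for abnormal components and $C_1$ for normal ones. The search makes at most $Mh$ readings of nonempty cuts, so it flags at most $\zeta Mh$ normal components on average.

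If $k$ is flagged, its test starts no later than $1/M$ times the total length of the tests ahead of it. This bound, plus the length of its own test, has mean at most
\[
C_1L(1+\rho_k/M)+C_1\zeta h .
\]
Fix $\zeta_0=\min\{1/56,\,1/(32C_1)\}$. If $h\ge32C_1L(1+\rho_k/M)$, the bound exceeds $h$ with probability at most $1/16$. The test of $k$ ends at the lower boundary with probability at most $e^{-3}<1/16$.

Combining this with Step 2, there is a constant $C_2$ such that the round declares $k$ with probability at least $3/4$ whenever $h\ge C_2\Lambda_k$, where
\[
\Lambda_k=q\Big(d+\frac{n_k}M\Big)+L\Big(1+\frac{\rho_k}M\Big).
\]

\medskip
\noindent\emph{\textbf{Step 4:} Summing over the rounds.}

Regard the final tests as round $I+1$. Given the past, its mean length is $O(KL)=O(h_{I+1})$. Let $i_0$ be the least $i\ge0$ with $h_i\ge C_2\Lambda_k$, so that $h_{i_0}=O(\Lambda_k)$. The rounds before $i_0$ take expected time $O(\Lambda_k)$. The probability of any false alarm is at most $K\epsilon$. So for $i_0\le i\le I+1$, component $k$ is undeclared at the start of round $i$ with probability at most $4^{-(i-i_0)}+K\epsilon$. Hence
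\[
\E_\theta\tau_k=O(\Lambda_k+\epsilon K^2L)=O(\Lambda_k).
\]
Multiply by $c_k\theta_k$, sum over $k$, and average over $\theta$. By (\ref{eq:nk}), the expected cost is
\[
O\Big(q\,dW+\frac{qJ^\circ}M+L\Gamma\Big).
\]
We have $d=O(L)$ by (\ref{eq:eps}), $W\le\Gamma$, and $1\le q=O(\log\log K)$. The theorem now follows from Lemma~\ref{lem:lower}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CZS} K. Cohen, Q. Zhao, and A. Swami, ``Optimal index policies for anomaly localization in resource-constrained cyber systems,'' arXiv:1405.4098, 2014.
\bibitem{Choo} D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden, and C. Johnson, ``Adaptive frontier exploration on graphs with applications to network-based disease testing,'' arXiv:2505.21671, 2025.
\bibitem{Smith} W. E. Smith, ``Various optimizers for single-stage production,'' \emph{Naval Res. Logist. Quart.}, vol. 3, 1956.
\bibitem{CZ} K. Cohen and Q. Zhao, ``Asymptotically optimal anomaly detection via sequential testing,'' arXiv:1405.4659, 2014.
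\bibitem{Joseph} G. Joseph, C. Zhong, M. C. Gursoy, S. Velipasalar, and P. K. Varshney, ``Scalable and decentralized algorithms for anomaly detection via learning-based controlled sensing,'' arXiv:2112.04912, 2021.
\bibitem{Heydari} J. Heydari, A. Tajer, and H. V. Poor, ``Active sampling for the quickest detection of Markov networks,'' arXiv:1711.04268, 2017.
\bibitem{KG} A. Krause and C. Guestrin, ``Optimal value of information in graphical models,'' \emph{J. Artif. Intell. Res.}, vol. 35, 2009.
\bibitem{GK} D. Golovin and A. Krause, ``Adaptive submodularity: Theory and applications in active learning and stochastic optimization,'' \emph{J. Artif. Intell. Res.}, vol. 42, 2011.
\bibitem{Jiang} S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett, ``Efficient nonmyopic active search,'' in \emph{Proc. ICML}, 2017.
\bibitem{LPS} V. Livanos, K. Patton, and S. Singla, ``Improved mechanisms and prophet inequalities for graphical dependencies,'' arXiv:2406.05077, 2024.
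\bibitem{Weiss88} G. Weiss, ``Branching bandit processes,'' \emph{Probab. Engrg. Inform. Sci.}, vol. 2, 1988.
\bibitem{Weiss95} G. Weiss, ``On almost optimal priority rules for preemptive scheduling of stochastic jobs on parallel machines,'' \emph{Adv. Appl. Probab.}, vol. 27, 1995.
\bibitem{MV} N. Megow and T. Vredeveld, ``A tight 2-approximation for preemptive stochastic scheduling,'' \emph{Math. Oper. Res.}, vol. 39, pp. 1297--1310, 2014.
\bibitem{SH} Z. Scully and M. Harchol-Balter, ``The Gittins policy in the M/G/1 queue,'' arXiv:2111.10703, 2021.
\bibitem{Whittle} P. Whittle, ``Multi-armed bandits and the Gittins index,'' \emph{J. Roy. Statist. Soc. B}, vol. 42, 1980.
\bibitem{Chawla} S. Chawla, D. Christou, A. Harlev, and Z. Scully, ``Combinatorial selection with costly information,'' preprint, 2024.
\bibitem{Mehlhorn} K. Mehlhorn, ``Nearly optimal binary search trees,'' \emph{Acta Inform.}, vol. 5, 1975.
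\bibitem{BK} B. A. Berendsohn and L. Kozma, ``Splay trees on trees,'' in \emph{Proc. SODA}, 2022.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
\bibitem{Wald} A. Wald, \emph{Sequential Analysis}. New York: Wiley, 1947.
\end{thebibliography}

\end{document}
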